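# Rayleigh quotient minimization without subsequences or compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration of Feld, Aujol, Gilboa and Papadakis for minimizing a quotient $J(u)/H(u)$ of absolutely one-homogeneous functionals. Their theorem gives a convergent subsequence in finite dimension. We show that the iteration has a second Lyapunov function whenever $J$ satisfies a co-area formula. For the $L^1$ denominators used for calibrable sets and Cheeger cuts, it follows that the entire sequences of subgradients converge strongly, on any probability space and with no compactness or Kurdyka–Łojasiewicz assumption. Below an explicit concentration level, which is infinite for the usual total variation, the thresholded sets converge to an exact nontrivial eigenfunction. A counterexample shows that thresholding cannot be omitted. For other denominators we obtain convergence in distribution. In finite dimension, the iterates themselves converge for every $J$ as soon as $H$ is polyhedral.

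## 1 Introduction

Spectral clustering and the computation of Cheeger sets both lead to the problem

$$\min_u R(u):=\frac{J(u)}{H(u)},\tag{1.1}$$

with $J$ and $H$ convex and absolutely one-homogeneous. The associated eigenfunctions are the nonzero solutions of

$$p=\lambda q,\qquad p\in\partial J(u),\quad q\in\partial H(u).\tag{1.2}$$

In (Feld, Aujol, Gilboa & Papadakis 2019) they are computed by a semi-implicit discretization of the flow $u_t=R(u)q-p$. The main theorem of that paper, Theorem 2.1, states that in finite dimension a *subsequence* of the iterates and of their subgradients tends to a solution of (1.2). Calibrable sets and Cheeger cuts are then obtained by thresholding. The theorem leaves open whether these sets settle down, and it does not cover the total variation (TV) on a continuous domain.

Related schemes on finite graphs were introduced in (Hein & Bühler 2010) and (Bresson, Laurent, Uminsky & von Brecht 2012). The latter work shows that the iterates either converge or accumulate on a continuum. A different scheme with finite termination on finite graphs is given in (Shao & Yang 2024). For finite-dimensional fractional programs, convergence of the whole sequence is known under the Kurdyka–Łojasiewicz (KL) property of a merit function (Boţ, Dao & Li 2022). For the iteration studied here, it is proved for a class of graph Fourier problems in (Qi, Huang, Yang & Huang 2025).

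In infinite dimension, the general results known to us assume compact sublevel sets and still pass to a subsequence. See (Bungert & Burger 2022) and the recent dual-norm power method of (Laubmann, Friedrich & Tenbrinck 2026). Compactness fails for nonlocal TV with a bounded kernel, a model studied in (Mazón, Solera & Toledo 2020).

Our approach is to evaluate $J$ at the *subgradient* $q_k\in\partial H(u_k)$. Under a co-area formula,

$$J(q_k)+\tfrac12R(u_k)\big(L^2-\|q_k\|^2\big)$$

decreases at each step by at least $\frac12R(u_k)\|q_{k+1}-q_k\|^2$, where $L$ is a Lipschitz constant of $H$. For sign patterns the squared $L^2$ distance controls the $L^1$ distance. Hence $(q_k)$ is a Cauchy sequence, and completeness replaces compactness.

Comparing consecutive level sets of a proximal step is a familiar idea in mean curvature motion (Almgren, Taylor & Wang 1993, Chambolle 2004). The use of monotone changes of contrast is in the spirit of (Bénilan & Crandall 1991).

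### 1.1 Main contributions and plan of paper

1. The convergence theorem of (Feld et al. 2019) is extended to Hilbert spaces. For polyhedral $H$ and arbitrary $J$, the subsequence is removed with no KL assumption (Theorem 2.1).
2. Our main result concerns co-area functionals and the schemes for calibrable sets and Cheeger cuts. The whole sequences satisfy $q_k\to q$ and $p_k\to\lambda q$ strongly, with $\lambda q\in\partial J(q)$ and $q\in\partial H(q)$. Unless the iterates concentrate, $q\ne0$ and the computed sets converge together with their perimeters (Theorems 3.2 and 4.1).
3. For every denominator with monotone subgradients, the distribution of $q_k$ converges (Theorem 3.1).
4. In the setting of item 2, the functions $u_k$ may diverge even with compact sublevel sets (Theorem 4.2).

Section 2 treats general functionals, Section 3 co-area functionals, and Section 4 the Cheeger cut. The counterexample is constructed in Appendix A.

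### 1.2 Mathematical notations and setting

**Functionals.** Let $X$ be a real Hilbert space with norm $\|\cdot\|$. The functionals $J:X\to[0,+\infty]$ and $H:X\to[0,+\infty)$ are proper, convex, lower semi-continuous and absolutely one-homogeneous, with $H\le L\|\cdot\|$. We write $K_J=\partial J(0)$ and $K_H=\partial H(0)$. The following facts are standard and hold for $H$ as well.

**Properties 1.1.**

1. *$K_J$ is closed and convex, and $\langle p,v\rangle\le J(v)$ for $p\in K_J$ and $v\in X$.*
2. *$p\in\partial J(u)$ if and only if $p\in K_J$ and $\langle p,u\rangle=J(u)$.*
3. *For $p\in K_J$, the set $C(p)=\{v:\ p\in\partial J(v)\}$ is a closed convex cone.*

Elements of $K_H$ have norm at most $L$. We call $H$ *polyhedral* if it is the maximum of finitely many continuous linear forms. We say that $J$ has *compact sublevel sets* if all the sets $\{J+\|\cdot\|\le c\}$ are compact.

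**Eigenfunctions and calibrable sets.** As in (Feld et al. 2019), an eigenfunction of $\partial J$ is a function $v\neq0$ with $\lambda v\in\partial J(v)$ for some $\lambda$. A bivalued one is called a calibrable set.

## 2 Rayleigh quotient minimization

We allow variable time steps and write $R_k=R(u_k)$.

> **Algorithm 1** (Feld et al. 2019).
>
> **Data:** steps $\tau_k\ge\tau>0$, and $u_0$ with $\|u_0\|=1$, $J(u_0)<\infty$, $H(u_0)>0$.
>
> **For** $k=0,1,\dots$, take $q_k\in\partial H(u_k)$ and set
> $$u_{k+1/2}=\operatorname*{argmin}_u\ \frac{\|u-u_k\|^2}{2\tau_k}-R_k\langle q_k,u\rangle+J(u),\qquad u_{k+1}=\frac{u_{k+1/2}}{\|u_{k+1/2}\|}.$$

The optimality condition is

$$d_k:=u_{k+1/2}-u_k=\tau_k(R_kq_k-p_{k+1}),\qquad p_{k+1}\in\partial J(u_{k+1/2})=\partial J(u_{k+1}).\tag{2.1}$$

Put $\rho_k=\|u_{k+1/2}\|$. The first lemma refines Lemmas 2.1–2.3 of (Feld et al. 2019).

**Lemma 2.1** (Monotonicity). *The iteration is well defined, and $R_k$ decreases to a limit $\lambda\ge0$. Moreover,*

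$$1\le\rho_k\le1+\tau_kL(R_k-R_{k+1}),\tag{2.2}$$

$$\|p_{k+1}-R_kq_k\|^2\le L(\tau^{-1}+LR_0)(R_k-R_{k+1}).\tag{2.3}$$

*Proof.* Write $v=u_{k+1/2}$. We have $\langle d_k,u_k\rangle=\tau_k(J(u_k)-\langle p_{k+1},u_k\rangle)\ge0$. Thus $\rho_k\ge\langle v,u_k\rangle\ge1$, and

$$\max\{\|d_k\|^2,\ \rho_k^2-\rho_k\}\le\langle d_k,v\rangle\le\tau_k\big(R_kH(v)-J(v)\big).$$

If $H(v)=0$, then $v=u_k$, contradicting $H(u_k)>0$. So the right-hand side equals $\tau_kH(v)(R_k-R_{k+1})$. All claims now follow from $H(v)\le L\rho_k$. ∎

**Theorem 2.1** (Convergence). *Let $z$ be a strong cluster point of $(u_k)$. One exists if $J$ has compact sublevel sets, in particular if $\dim X<\infty$.*

1. *There is $q\in\partial H(z)$ with $\lambda q\in\partial J(z)$.*
2. *If $H$ is polyhedral and $(\tau_k)$ is bounded, the whole sequence $u_k$ converges to $z$. If also $H(z)>0$, then $\sum_k(R_k-\lambda)<\infty$, and so $R_k-\lambda=o(1/k)$.*

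*Proof.* The existence statement follows from $J(u_k)\le LR_0$.

1\. Along a subsequence, $u_k\to z$ and $q_k\rightharpoonup q\in\partial H(z)$. By (2.3), $p_{k+1}\rightharpoonup\lambda q$, so $\lambda q\in K_J$. Lower semi-continuity gives $J(z)\le\lambda H(z)=\langle\lambda q,z\rangle$. Hence $\lambda q\in\partial J(z)$.

2\. We use a local form of the quasi-Fejér argument (Combettes 2001). By (2.2), $\pi_k=\rho_0\cdots\rho_{k-1}$ increases to a finite limit $\pi$. A linear form that is inactive at $z$ is inactive nearby. So there is $\delta\in(0,1)$ such that $\partial H(v)\subset\partial H(z)$ for all unit vectors $v$ with $\langle v,z\rangle>1-\delta$. If $u_k$ is such a vector, then

$$\pi_{k+1}\langle u_{k+1},z\rangle-\pi_k\langle u_k,z\rangle=\pi_k\tau_k\big(R_kH(z)-\langle p_{k+1},z\rangle\big)\ge\tau(R_k-\lambda)H(z)\ge0.$$

Choose $n$ with $\pi_n\langle u_n,z\rangle>(1-\delta)\pi$. By induction, the same inequality holds for all $k\ge n$, and then $\langle u_k,z\rangle>1-\delta$. Since $\delta$ can be arbitrarily small, $u_k\to z$. Summing the displayed inequality gives the last statement. ∎

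## 3 Eigenfunctions and calibrable sets

From now on $(\Omega,\mu)$ is any probability space and $X=L^2(\Omega,\mu)$. We write $|E|=\mu(E)$, $\bar u=\int u\,d\mu$ and $P(E)=J(\mathbf 1_E)$. We assume the following.

**Properties 3.1.**

1. *Shift invariance: $J(\mathbf 1)=H(\mathbf 1)=0$.*
2. *Co-area formula: $J(u)=\int_{\mathbb R}P(\{u>s\})\,ds$.*
3. *Poincaré inequality: $J\ge cH$ for some $c>0$.*

The third property is used only to ensure $\lambda>0$. The first two hold for isotropic, anisotropic and fractional TV, for TV on finite or countable graphs, and for the nonlocal functionals

$$J(u)=\tfrac12\iint w(x,y)|u(x)-u(y)|\,d\mu(x)\,d\mu(y),\qquad w(x,y)=w(y,x)\ge0.\tag{3.1}$$

All subgradients have zero mean. We take $\bar u_0=0$, so that $\bar u_k=0$ for every $k$.

We also assume that the subgradients are *monotone*, meaning that $q_k=T_k(u_k)$ for some nondecreasing $T_k:\mathbb R\to\mathbb R$. The basic example, with $L=1$, is

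$$H_r(u)=\|u-\bar u\|_r,\qquad q_k=g_k-\bar g_k,\qquad g_k=\frac{\operatorname{sign}(u_k)|u_k|^{r-1}}{\|u_k\|_r^{r-1}},\qquad1\le r\le2.\tag{3.2}$$

For $r=1$ we take $g_k=\mathbf 1_{u_k>0}-\mathbf 1_{u_k\le0}$. Algorithm 1 is then exactly the mean-corrected scheme of Section 3 of (Feld et al. 2019).

The next fact is a version of their Proposition 3.1.

**Proposition 3.1** (Co-area). *If $p\in\partial J(u)$, $T$ is nondecreasing and $T(u)\in L^2$, then $p\in\partial J(T(u))$.*

*Proof.* Since $\bar p=0$, Fubini's theorem gives $\langle p,v\rangle=\int_{\mathbb R}\langle p,\mathbf 1_{v>s}\rangle\,ds$ for every $v\in L^2$. Comparing this with the co-area formula at $v=u$ shows that $\mathbf 1_{u>s}\in C(p)$ for almost every $s$. Being closed, $C(p)$ contains $\mathbf 1_{u>s}$ and $\mathbf 1_{u\ge s}$ for all $s$. Every set $\{T(u)>t\}$ has one of these forms, or is $\emptyset$ or $\Omega$. The two integral formulas at $v=T(u)$ then give $\langle p,T(u)\rangle=J(T(u))$. ∎

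In particular,

$$p_k\in\partial J(q_k)\qquad(k\ge1).\tag{3.3}$$

**Lemma 3.1** (Second Lyapunov function). *Let $V_k=J(q_k)+\frac12R_k(L^2-\|q_k\|^2)$, which is nonnegative, and finite for $k\ge1$. Then*

$$V_{k+1}+\tfrac12R_k\|q_{k+1}-q_k\|^2\le V_k.$$

*Consequently,*

$$\sum_{k\ge n}\|q_{k+1}-q_k\|^2\le\frac{2V_n}{\lambda},\qquad\|p_k-\lambda q_k\|\to0.\tag{3.4}$$

*If $q_k\to q$ in $L^2$, then $p_k\to\lambda q$ and $\lambda q\in\partial J(q)$.*

*Proof.* Let $\Delta=q_{k+1}-q_k$. Since $q_{k+1}\in\partial H(u_{k+1/2})$ and $\partial H$ is a monotone operator, $\langle d_k,\Delta\rangle\ge0$. By (3.3) and (2.1),

$$\begin{aligned}
J(q_{k+1})&=\langle p_{k+1},q_k\rangle+\langle p_{k+1},\Delta\rangle\\
&\le J(q_k)+R_k\langle q_k,\Delta\rangle-\tau_k^{-1}\langle d_k,\Delta\rangle\\
&\le J(q_k)+\tfrac12R_k\big(\|q_{k+1}\|^2-\|q_k\|^2-\|\Delta\|^2\big).
\end{aligned}$$

As $R_{k+1}\le R_k$ and $\|q_{k+1}\|\le L$, this is the first claim. Summation and (2.3) give (3.4). The last claim follows from (3.3) and (3.4), since the graph of $\partial J$ is closed. ∎

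### 3.1 General denominators

**Theorem 3.1** (Convergence in distribution).

1. *The distribution of $q_k$ converges weakly to a probability measure $\nu$ on $\mathbb R$.*
2. *If $\Omega$ is countable, $q_k(x)$ converges at every point $x$ of positive mass.*
3. *Let $H=H_r$ with $1<r\le2$. All strong cluster points of $(u_k)$ have the same distribution. If $\Omega$ is countable and $J$ has compact sublevel sets, the whole sequence $u_k$ converges to a solution of (1.2).*

*Proof.* 1. Fix $\sigma\in(0,1)$. Choose $s\in\mathbb R$ and $\theta\in[0,1]$ so that $\varphi_k=\mathbf 1_{u_k>s}+\theta\mathbf 1_{u_k=s}$ has mean $\sigma$. Let $0\le\psi\le1$ have mean $\sigma$, and let $T$ be nondecreasing with $T(u_k)\in L^2$. Integrating the pointwise inequality $(T(u_k)-T(s))(\varphi_k-\psi)\ge0$ gives

$$\langle T(u_k),\varphi_k-\psi\rangle\ge0.\tag{3.5}$$

For $k\ge1$, Proposition 3.1 gives $J(\varphi_k)=\langle p_k,\varphi_k\rangle$. By (2.1) and (3.5),

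$$\begin{aligned}
J(\varphi_{k+1})-J(\varphi_k)&\le\langle p_{k+1},\varphi_{k+1}-\varphi_k\rangle\\
&=\langle R_kq_k+\tau_k^{-1}u_k,\varphi_{k+1}-\varphi_k\rangle-\tau_k^{-1}\langle u_{k+1/2},\varphi_{k+1}-\varphi_k\rangle\le0.
\end{aligned}$$

So $\langle p_k,\varphi_k\rangle$ converges, and by (3.4) so does $\langle q_k,\varphi_k\rangle$. By (3.5), the latter equals $\int_0^\sigma q_k^*$, where $q_k^*$ is the decreasing rearrangement of $q_k$. These concave functions of $\sigma$ converge pointwise, so their derivatives $q_k^*$ converge almost everywhere. This proves the claim.

2\. The sequence $q_k(x)$ is bounded and its increments tend to zero, so its cluster values form an interval. By the portmanteau theorem, each cluster value $t$ satisfies $\nu(\{t\})\ge\mu(\{x\})$. There are finitely many such $t$, so the interval is a point.

3\. Formula (3.2) defines a continuous map $u\mapsto q(u)$ on the unit vectors of zero mean. If $z$ is a cluster point, $q(z)$ has distribution $\nu$. In the countable case, it is the pointwise limit from part 2.

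Moreover $z=a\,\Phi(q(z)+b)$, where $\Phi(t)=\operatorname{sign}(t)|t|^{1/(r-1)}$. The condition $\bar z=0$ determines $b$, and $\|z\|=1$ determines $a>0$. Both constants depend only on $\nu$. Hence the distribution of $z$ is unique, and in the countable case so is $z$. Theorem 2.1 concludes the proof. ∎

### 3.2 Convergence to a calibrable set

Without compactness, the iterates may concentrate on sets of vanishing measure. We will see that this can happen only at or above the level

$$\lambda_\infty=\lim_{\delta\downarrow0}\ \inf\{R(\mathbf 1_E):\ 0<|E|<\delta\},\qquad\inf\emptyset=+\infty.$$

The condition $\lambda<\lambda_\infty$ holds as soon as $R_0<\lambda_\infty$.

For the $L^1$ denominators considered below, $\lambda_\infty=+\infty$ on finite graphs. The same is true for TV on a bounded Lipschitz domain or a closed connected manifold, by the relative isoperimetric inequality. For (3.1) with bounded $w$, we have $\lambda_\infty\ge\frac12\operatorname{ess\,inf}_x\int w(x,y)\,d\mu(y)$.

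For $H=H_1$, formula (3.2) reads $q_k=2(\mathbf 1_{A_k}-|A_k|)$ with $A_k=\{u_k>0\}$.

**Theorem 3.2** (Convergence). *Let $H=H_1$. Then*

$$\sum_{k\ge n}\|q_{k+1}-q_k\|_1\le\frac{2V_n}{\lambda}.\tag{3.6}$$

*There is a set $A$ such that, with $q=2(\mathbf 1_A-|A|)$,*

$$q_k\to q\ \text{ and }\ p_k\to\lambda q\ \text{ in }L^2,\qquad\lambda q\in\partial J(q),\qquad q\in\partial H(q).\tag{3.7}$$

*If $\lambda<\lambda_\infty$, then $0<|A|<1$, so $q$ is a calibrable set. In that case $R(\mathbf 1_A)=\lambda$ and*

$$|A_k\triangle A|\to0,\qquad P(A_k)\to P(A),\qquad\sum_k|A_{k+1}\triangle A_k|<\infty.$$

*Proof.* The function $f=\mathbf 1_{A_{k+1}}-\mathbf 1_{A_k}$ is integer valued, and $q_{k+1}-q_k=2(f-\bar f)$. Therefore

$$\|q_{k+1}-q_k\|_1\le2\iint|f(x)-f(y)|\le2\iint|f(x)-f(y)|^2=\|q_{k+1}-q_k\|^2.$$

With (3.4) this proves (3.6). Since $|q_k|\le2$, the sequence converges in $L^1$ and in $L^2$ to some $q$.

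Along any subsequence on which $|A_k|$ converges, $\mathbf 1_{A_k}$ converges to an indicator $\mathbf 1_A$, and $q=2(\mathbf 1_A-|A|)$. We have $q\in K_H$ and $\|q\|^2=4|A|(1-|A|)=H(q)$, so $q\in\partial H(q)$. Lemma 3.1 gives the rest of (3.7).

Suppose $q=0$, and let $\Lambda<\lambda_\infty$. Then $\min(|A_k|,1-|A_k|)\to0$. For large $k$, the inequality $P(E)\ge2\Lambda|E|$ therefore holds either for all sets $E=\{u_k>s\}$ with $s>0$, or for all sets $E=\{u_k\le s\}$ with $s<0$. Now $P(E)=P(\Omega\setminus E)$ and $\int u_k^+=\int u_k^-=H(u_k)/2$. The co-area formula gives $R_k\ge\Lambda$. Hence $\lambda\ge\lambda_\infty$.

If $\lambda<\lambda_\infty$, then $q\ne0$, and $A=\{q>0\}$ does not depend on the subsequence. Thus $|A_k\triangle A|\to0$. By Proposition 3.1,

$$P(A_k)=\langle p_k,\mathbf 1_{A_k}\rangle\to\lambda\langle q,\mathbf 1_A\rangle=P(A),$$

and $\langle q,\mathbf 1_A\rangle=H(\mathbf 1_A)$. Finally, $\varepsilon_k=|A_{k+1}\triangle A_k|$ tends to zero and satisfies $4\varepsilon_k(1-\varepsilon_k)\le\|q_{k+1}-q_k\|^2$. So it is summable. ∎

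**Remark 3.1.** For $n=0$, the bound in (3.6) is at most $(4P(A_0)+R_0)/c$. It involves neither the time steps nor the number of points of $\Omega$.

**Remark 3.2.** The argument also covers the Dirichlet problem on a bounded Lipschitz domain. Let $J$ be the TV of the extension by zero, $H=\|\cdot\|_1$, and $q_k=\mathbf 1_{u_k>0}-\mathbf 1_{u_k<0}$. Here
$$J(u)=\int_0^\infty\big(P(\{u>s\})+P(\{u<-s\})\big)\,ds.$$
The proof of Proposition 3.1 places $\mathbf 1_{u_k>0}$ and $-\mathbf 1_{u_k<0}$ in the cone $C(p_k)$. So (3.3) and Lemma 3.1 hold. As $q_k$ is integer valued, (3.6) and (3.7) follow, with a limit valued in $\{-1,0,1\}$. This limit is nonzero by the isoperimetric inequality.

## 4 Cheeger cut minimization

The Cheeger cut minimizes $P(A)/\min(|A|,1-|A|)$. Its relaxation is (1.1) with

$$H_{\rm med}(u)=\min_{a\in\mathbb R}\|u-a\|_1,\qquad L=1.$$

We use the subgradient of (Hein & Bühler 2010). For a median $\alpha_k$ of $u_k$, it is

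$$q_k=\mathbf 1_{u_k>\alpha_k}-\mathbf 1_{u_k<\alpha_k}+\gamma_k\mathbf 1_{u_k=\alpha_k},\tag{4.1}$$

where $\gamma_k\in[-1,1]$ is chosen so that $\bar q_k=0$. This choice is monotone.

Algorithms 2.A and 2.B of (Feld et al. 2019) use the steps $dt$ and $dt/J(u_k)$, and subtract the median before normalizing. For their iterates, put $c_k=\|u_k-\bar u_k\|\le1$. By homogeneity and shift invariance, $(u_k-\bar u_k)/c_k$ follows Algorithm 1 for $H_{\rm med}$, with the same subgradients and with

$$\tau_k=\frac{dt}{c_k}\ge dt\qquad\text{or}\qquad\tau_k=\frac{dt}{c_kJ(u_k)}\ge\frac{dt}{R_0}.$$

Both algorithms, with the choice (4.1), are therefore covered.

The new difficulty is that $\gamma_k$ varies and may approach $\pm1$. We handle it by truncation.

**Lemma 4.1.** *Let the functions $f_k$ have a common mean and take values in $\{-1,\gamma_k,1\}$, with $|\gamma_k|\le1$. If $\sum\|f_{k+1}-f_k\|^2<\infty$, then $f_k$ converges in $L^2$.*

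*Proof.* Fix $\theta\in(0,1)$, let $\Pi$ be the projection of $\mathbb R$ onto $[-1+\theta,1-\theta]$, and put $g=f_{k+1}-f_k$. We claim that

$$\|\Pi(f_{k+1})-\Pi(f_k)\|_1\le\frac4\theta\|g\|^2.\tag{4.2}$$

Suppose first that $|\gamma_k|$ or $|\gamma_{k+1}|$ exceeds $1-\theta/2$. Then one of the two functions has modulus above $1-\theta/2$ everywhere. Hence $|g|\ge\theta/2$ wherever the truncations differ, and (4.2) follows.

Otherwise, let $D=\{f_k=\gamma_k,\ f_{k+1}=\gamma_{k+1}\}$. Outside $D$, either $g=0$ or $|g|\ge\theta/2$, so $\int_{\Omega\setminus D}|g|\le\frac2\theta\|g\|^2$. On $D$ the function $g$ is constant. Since $\bar g=0$,

$$\int_D|g|=\Big|\int_Dg\Big|\le\int_{\Omega\setminus D}|g|.$$

This gives (4.2) again.

Thus $\Pi(f_k)$ is Cauchy in $L^1$. As $|\Pi(f_k)-f_k|\le\theta$ and $\theta$ is arbitrary, $f_k$ is Cauchy in $L^1$. Being uniformly bounded, it is Cauchy in $L^2$. ∎

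**Theorem 4.1** (Convergence). *Let $H=H_{\rm med}$, with $q_k$ given by (4.1). There is a function $q$, with values in $\{-1,\gamma,1\}$ for some $\gamma\in[-1,1]$, such that*

$$q_k\to q\ \text{ and }\ p_k\to\lambda q\ \text{ in }L^2,\qquad\lambda q\in\partial J(q),\qquad q\in\partial H(q).$$

*If $\lambda<\lambda_\infty$, then $q\ne0$. In that case, let $s\in(-1,1)\setminus\{\gamma\}$ be such that $A=\{q>s\}$ satisfies $0<|A|<1$; every $s\neq\gamma$ near $0$ qualifies. The sets $A_k=\{q_k>s\}$ are level sets of $u_k$, and*

$$|A_k\triangle A|\to0,\qquad P(A_k)\to P(A)=\lambda\min(|A|,1-|A|).$$

*The function $\mathbf 1_A$ solves (1.2).*

*Proof.* By (3.4) and Lemma 4.1, $q_k\to q$ in $L^2$. Passing to a subsequence on which $\gamma_k\to\gamma$ and $q_k\to q$ almost everywhere identifies the values of $q$. Lemma 3.1 gives $p_k\to\lambda q\in\partial J(q)$.

We have $q\in K_H$, $\bar q=0$, and $q(q-\gamma)=|q-\gamma|$ pointwise. Hence $\langle q,q\rangle=\|q-\gamma\|_1\ge H(q)$, and so $q\in\partial H(q)$.

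If $q=0$, then $|\{u_k\ne\alpha_k\}|\le\|q_k\|_1\to0$. For $\Lambda<\lambda_\infty$ and large $k$,

$$J(u_k)=\int_0^\infty\big(P(\{u_k>\alpha_k+t\})+P(\{u_k\le\alpha_k-t\})\big)\,dt\ge\Lambda\|u_k-\alpha_k\|_1.$$

Thus $\lambda\ge\lambda_\infty$.

Now let $s$ be as stated. Since $s$ is at positive distance from the values of $q$, we get $|A_k\triangle A|\to0$. Either $q=1$ on $A$, or $q=-1$ outside $A$. So $\langle q,\mathbf 1_A\rangle$ equals $|A|$ or $1-|A|$, and is at least $H(\mathbf 1_A)$. This gives $q\in\partial H(\mathbf 1_A)$. Proposition 3.1 gives $\lambda q\in\partial J(\mathbf 1_A)$ and

$$P(A_k)=\langle p_k,\mathbf 1_{A_k}\rangle\to\lambda\langle q,\mathbf 1_A\rangle=P(A).\qquad∎$$

### 4.1 Thresholding is necessary

On a finite graph $H_{\rm med}$ is polyhedral, so for constant steps Theorem 2.1 gives convergence of $u_k$ itself. This conclusion cannot be added to Theorem 4.1.

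**Theorem 4.2** (Divergence). *Let $H=H_{\rm med}$ and fix a constant time step $\tau>0$. There is a connected weighted graph on a countable probability space with the following properties. Its total variation satisfies Properties 3.1, has compact sublevel sets, and has $\lambda_\infty=+\infty$. For a suitable $u_0$, the iterates $u_k$ of Algorithm 1 with (4.1) do not converge.*

The proof is in Appendix A. The graph has two parts which take turns in having the smaller cut ratio. Each turn changes the label of only a tiny mass, but moves $u_k$ by a fixed amount.

## 5 Conclusion

The Rayleigh quotient iteration of (Feld et al. 2019) decreases a second energy when $J$ has a co-area formula and the subgradients of $H$ are monotone. For $L^1$ denominators, this forces the subgradients and the computed sets to converge as whole sequences, in infinite dimension and without compactness. The limit is an exact eigenfunction, though we do not claim that it is a local minimizer. The unthresholded iterates converge in finite dimension for every $J$ when $H$ is polyhedral and the steps are bounded. They can diverge on a countable graph.

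## A Proof of Theorem 4.2

**The graph.** Put $M=(2+\tau)e^{2\tau}$ and, for $j\ge1$,

$$m_j=(200M)^{-j^2},\qquad\kappa_j=1+10m_j,\qquad W_j=2^{-j-2}.$$

Note that $100Mm_j\le2^{-j}$ and $m_{j+1}/m_j\to0$. The index $j$ belongs to *part* $i\in\{0,1\}$ if $j\equiv i\pmod 2$. We write $\sum^{(i)}$ for a sum over the indices of part $i$.

The vertices are $o,a_0^\pm,a_1^\pm$, of mass $1$, and $b_j^\pm$, of mass $m_j$. For $j$ in part $i$, the edges are:

| Edge | Weight |
|---|---|
| $b_j^\pm$ to $a_i^\pm$ | $W_j$ |
| $b_j^\pm$ to $a_i^\mp$ | $W_j+m_j\kappa_j$ |
| $a_i^\pm$ to $o$ | $\omega_i=1+\sum^{(i)}(m_j-2W_j)>0$ |

Let $Z\le6$ be the total mass. We obtain $\mu$ by dividing the masses by $Z$. We let $J$ be $1/Z$ times the weighted sum of absolute differences over the edges.

For some constant $C$ we have $|u(a_i^\pm)-u(o)|\le CJ(u)$ and $|u(b_j^\pm)-u(o)|\le C2^jJ(u)$. Since $\sum4^jm_j<\infty$, this gives the Poincaré inequality and, by dominated convergence, compact sublevel sets. Also $\lambda_\infty=+\infty$, because $W_j/m_j\to\infty$.

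Let $\mathcal D$ be the set of functions with

$$w(o)=0,\qquad w(a_i^\pm)=\pm h_i,\qquad w(b_j^\pm)=\pm y_j,$$

where $h_i>0$ and $|y_j|\le h_i$ for $j$ in part $i$. These functions have zero mean and zero median, and (4.1) gives $q=\operatorname{sign}w$ with $\operatorname{sign}0=0$. On $\mathcal D$ we have $R\ge1$, because

$$\tfrac Z2\big(J(w)-H(w)\big)=\sum_{i}\sum\nolimits^{(i)}m_j\big(\kappa_j(h_i+y_j)+h_i-|y_j|\big)\ge0.$$

Let $w_0$ have $h_i=y_j=1$, so that $R(w_0)\le2$ and $\frac12\le\|w_0\|\le1$. Put $u_0=w_0/\|w_0\|$ and $w_k=\|w_0\|\rho_0\cdots\rho_{k-1}u_k$. Then

$$w_{k+1}=w_k+t_k(R_kq_k-p_{k+1}),\qquad t_k=\tau\|w_k\|.$$

By (2.2), $\|w_k\|$ increases to a limit of at most $e^{2\tau}$. Hence $\tau/2\le t_k\le M$ and $h_i\le M$.

**One step.** Let $w_k\in\mathcal D$. Fix a part $i$, drop the indices $i$ and $k$, and mark new values by primes. Say that $l$ has *arrived* if $y_l=-h$. Let $j$ be the first index of the part that has not arrived. Assume $h>3Mm_j$, and likewise in the other part. We claim that

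$$h'=h+t(R-1-\varepsilon),\qquad y_l'=\max\{-h',\min\{h',f_l\}\},\qquad f_l=y_l+t(R\operatorname{sign}y_l-\kappa_l),\tag{A.1}$$

where $\varepsilon$ solves

$$\varepsilon=\sum\nolimits^{(i)}m_l(1+\kappa_l-n_l),\qquad n_l=(|f_l|-h')_+/t.$$

Each $n_l$ is a continuous nondecreasing function of $\varepsilon$. For $\varepsilon\ge0$ we have $n_l\le1+\varepsilon+\kappa_l$, with equality if $l$ has arrived. So the equation has a unique solution, and $0\le\varepsilon\le\sum^{(i)}m_l(1+\kappa_l)$. It can be rewritten as

$$\varepsilon\Big(1+\sum\nolimits^{(i)}m_l\Big)=\sum\nolimits^{(i)}m_l(1+\varepsilon+\kappa_l-n_l).\tag{A.2}$$

The terms on the right are nonnegative and vanish for arrived indices. Hence

$$0\le\varepsilon\le3m_j,\qquad h'\ge h-3m_jt>0.\tag{A.3}$$

To verify (A.1), let $n_l^\pm=(\pm f_l-h')_+/t$ and define the edge flows

- $\omega_i$ from $a_i^+$ to $o$,
- $W_l-m_ln_l^+$ from $a_i^+$ to $b_l^+$,
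- $W_l+m_l\kappa_l-m_ln_l^-$ from $b_l^+$ to $a_i^-$.

The mirrored edges carry the opposite flows. Since $m_ln_l\le3m_l\le W_l$, each flow is bounded by the weight of its edge. When the new values at the endpoints differ, the flow has full weight and runs downhill. The net outflow per unit mass is therefore a subgradient of $J$ at the new function. It equals $0$ at $o$, $1+\varepsilon$ at $a_i^+$, and $\kappa_l+n_l^+-n_l^-$ at $b_l^+$. This proves (A.1).

Arrived indices remain arrived. If $l$ has not arrived *after* the step, then $f_l>-h'$, so $n_l\le(1+\varepsilon-\kappa_l)_+$. Its term in (A.2) is then at least $2m_l$, and thus

$$\varepsilon\ge m_l\qquad\text{if $l$ has not arrived after the step.}\tag{A.4}$$

In that case every later index $l'$ of the part with $y_{l'}=h$ keeps $y_{l'}'=h'$, because $f_{l'}-h'=t(\varepsilon-10m_{l'})\ge0$.

**The stages.** Let $N_j$ be the first $k$ at which $j$ has arrived, with $N_{-1}=N_0=0$. Stage $j$ consists of the indices $N_{j-2}\le k\le N_j$. We show that every stage is finite, that $h\ge2^{-j-1}$ during stage $j$, and that at its start, within its part,

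$$\text{all }l<j\text{ have arrived},\qquad y_l=h\ \ (l>j),\qquad h-y_j\le10Mm_j,\qquad h\ge2^{-j}.\tag{A.5}$$

The argument is an induction on $k$, in both parts at once. The bound $h\ge2^{-j-1}\ge50Mm_j$ justifies each use of (A.1) and keeps the iterates in $\mathcal D$. Condition (A.5) holds at $k=0$ for $j=1,2$.

Let $h^*$ be the height at the start of stage $j$, and let $s$ be the sum of the steps $t_k$ since then. In a step starting with $y_j>0$, we have $f_j>-10Mm_j>-h'$, so $j$ does not arrive. The lag $h-y_j$ grows by

$$t(10m_j-\varepsilon)\in[7m_jt,\,10m_jt].\tag{A.6}$$

While $y_j>0$ we thus have $7m_js<h$ and $h\ge h^*-3m_js$. It follows that $h\ge0.7h^*$ and $s\le M/(7m_j)$.

Once $y_j\le0$, it decreases by at least $t$ in each step until $j$ arrives. Arrival therefore occurs within time $3M$ of the last iterate with $y_j>0$. Throughout the stage,

$$h\ge0.7h^*-9Mm_j\ge2^{-j-1}.$$

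Before the step in which $j$ arrives, all later indices remain at $h$. In that step $f_{j+2}\ge h'-10Mm_{j+2}>-h'$. So $j+2$ does not arrive, and all indices beyond it stay at $h'$. This is (A.5) for $j+2$, which completes the induction. It also shows that

$$S_j:=\sum_{k<N_j}t_k=O(1/m_j).$$

**Divergence.** Suppose that $u_k$ converges. Then $w_k$ has a nonzero limit. So $h_0$ and $h_1$ converge, and some $h_i$ has a limit $\bar h>0$. Let $j\to\infty$ in part $i$.

At the first iterate with $y_j\le0$, (A.5) and (A.6) give $h_i\le h_i-y_j\le10m_j(M+S_j)$. Hence

$$\liminf m_jS_j\ge\bar h/10.$$

Put $n=\max(N_{j-1},N_{j-2})$. The time elapsed before $n$ is $o(1/m_j)$, so $n<N_j-1$ for large $j$. For $n\le k\le N_j-2$, (A.4) gives $\varepsilon\ge m_j$ in part $i$, while (A.3) gives $\varepsilon\le3m_{j+1}$ in the other part. By (A.1), between the iterates $n$ and $N_j-1$ the difference $h_{1-i}-h_i$ increases by at least

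$$(m_j-3m_{j+1})\big(S_j-M-o(1/m_j)\big)\ge\bar h/10-o(1).$$

Since $n\to\infty$, this contradicts the convergence of $h_0$ and $h_1$. ∎
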